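# THE LIMITS OF BLACK-BOX MAXIMIZATION ON SUBCLASSES OF SUBMODULAR SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A nondecreasing submodular function on an $n$-element set is to be maximized over sets of at most $K$ elements, using only function values. Nemhauser and Wolsey found the best possible performance when the function is unrestricted, and asked what happens on subclasses. We consider all subclasses closed under nonnegative combinations, contraction and substitution of sets for elements. The smallest one is the uncapacitated location problem.

For every other such class there is an $\alpha<1$ for which performance $\alpha$ requires $n^{\Omega(\sqrt K)}$ function values, when $K$ is large and $n\ge K^3$. This order is exact if the class is generated by functions of boundedly many elements, since $n^{O(\sqrt K)}$ values then give any fixed performance below 1. For finding a heaviest $K$-colored forest in a graph whose blocks have at most three vertices, the lower bound holds for every $\alpha>1-1/e$. Only function values are counted, and the hard instances may have exponential size.

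The upper bound also covers the location problem. There we prove that the Nemhauser–Wolsey method of hiding an optimum cannot give a constant gap at large depth. Whether polynomially many values can beat $1-1/e$ on that one class remains open.

*Key words.* Submodular functions, black-box algorithms, colored matroids, coverage functions, approximate inclusion–exclusion.

## 1. Introduction

Let $\mathcal Z$ be the family of nondecreasing submodular functions $z$ on finite sets with $z(\emptyset)=0$. For $z\in\mathcal Z$ on $N=\{1,\dots,n\}$ and $2\le K\le n$, the problem is

$$Z_K(z)=\max\{z(S):S\subseteq N,\ |S|\le K\}.\tag{$\mathcal P_K$}$$

A *black-box algorithm* asks for exact values $z(S)$ and outputs a set of at most $K$ elements. It may be adaptive and randomized, may ask about any set, and may compute without limit. Its *performance* on $\mathcal C\subseteq\mathcal Z$ is the infimum, over nonzero $z\in\mathcal C$ on $N$, of its expected value divided by $Z_K(z)$. Let $Q_{\mathcal C}(n,K,\alpha)$ be the least worst-case number of function values with which performance $\alpha$ can be attained.

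The greedy algorithm has performance at least $1-1/e$ and uses at most $nK$ values [17]. Nemhauser and Wolsey [16] showed that, on all of $\mathcal Z$ and for fixed $K$, partial enumeration followed by greedy is best at every polynomial order. In particular, performance $1-1/e+\epsilon$ costs $n^{\Theta(\epsilon K)}$ values when $K$ is large. They closed by asking for the limitations of black-box algorithms on subclasses. Two of their motivating subclasses are the following.

The *uncapacitated location problem* has $z(S)=\sum_i\max_{j\in S}c_{ij}$ with $c_{ij}\ge0$. Let $u_T(S)=1$ if $S\cap T\ne\emptyset$, and $u_T(S)=0$ otherwise. Every set function with $z(\emptyset)=0$ has a unique expansion

$$z=\sum_{T\neq\emptyset}\hat z(T)\,u_T .\tag{1.1}$$

The class $\mathcal L$ of location (or coverage) functions consists of those with all $\hat z(T)\ge0$.

In the *colored matroid problem*, the elements of a matroid have nonnegative weights and colors in $N$. The value $z(S)$ is the largest weight of an independent set using only colors in $S$.

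We call $\mathcal C\subseteq\mathcal Z$ *closed* if it contains a nonzero function and is preserved by three operations:

- nonnegative linear combination;
- contraction, $S\mapsto z(S\cup A)-z(A)$;
- substitution, $S\mapsto\rho(\bigcup_{j\in S}\phi(j))$, where $\rho\in\mathcal C$ is defined on $E$ and $\phi:N\to2^E$. We write this as $\rho\circ\phi$.

The class $\mathcal L$ is closed. Every closed class contains it, as one sees by taking $\phi(j)\in\{\emptyset,E\}$. Let $\mathcal C_m$ be the closed class of nonnegative combinations of functions $\rho\circ\phi$ with $\rho\in\mathcal Z$ and $|E|\le m$. Then $\mathcal C_1=\mathcal L$.

Three further classes will be used.

- $\mathcal F$ consists of the colored matroid functions of multigraphs whose blocks have at most three vertices. Splitting weights into levels shows that these are the nonnegative combinations of substitutions into the rank function $\tau(X)=\min\{|X|,2\}$ of a triangle. Thus $\mathcal F\subseteq\mathcal C_3$.
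- $\mathcal H$ is the location problem with half supplies: $z(S)=\sum_iw_i\min\{1,\sum_{j\in S}c_{ij}\}$, with $w_i\ge0$ and $c_{ij}\in\{0,\frac12,1\}$.
- $\mathcal M$ consists of the nonnegative combinations of matroid rank functions on $N$ [3, 7].

The class $\mathcal F$ is the first case of the colored matroid problem beyond $\mathcal L$. Indeed, take any family of matroids closed under minors, direct sums and parallel extensions. If it has no circuit of size at least three, it yields only location functions. Otherwise it yields all of $\mathcal F$.

In §2 we show that $n^{O(\min\{\sqrt K,\sqrt{n/K}\})}$ values give any fixed performance below 1 on $\mathcal C_m$. In §3 we construct hard functions inside every closed class other than $\mathcal L$.

The main theorems are in §4. For large $K$ and $n\ge K^3$, every closed class other than $\mathcal L$ needs $n^{\Omega(\sqrt K)}$ values for some fixed performance below 1. The classes $\mathcal F$ and $\mathcal H$ need this many for every fixed performance above $1-1/e$. So on $\mathcal F$ the best performance with $n^q$ values tends to $1-1/e$ if $2\le q=o(\sqrt K)$, and tends to 1 if $q/\sqrt K\to\infty$. On $\mathcal M$ the exponent is linear in $K$.

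In §5 we show that no construction of this kind exists in $\mathcal L$.

Earlier lower bounds do not give these results. The functions of [16] and the smoothed functions of Vondrák [20] are guaranteed to be submodular, but not to lie in a prescribed subclass. Feige's theorem [8] concerns running time on explicit location instances, and those instances can be reconstructed from polynomially many values [4]. The bounds for coverage functions in [1, 12] require an inexact oracle.

For $K$ proportional to $n$, Filmus, Schwartz and Smal [11] separated $\mathcal L$ from $\mathcal Z$, and Feldman and Kuhnle [9] found the best ratio for $\mathcal Z$. We know of no earlier superpolynomial lower bound on exact function values, at a constant gap, for $\mathcal F$, $\mathcal H$ or $\mathcal M$ under a cardinality constraint.

Several tools are borrowed. The first algorithm applies the approximate inclusion–exclusion of Linial and Nisan [15]; see also [13]. Treating large sets $T$ separately is an idea used in [6, 11]. The measures in the Appendix are variants of Špalek's dual polynomial for OR [18]. Lemma 4.1 uses isolation [19] in the manner of [2]. Damping by a random set in §5 is related to the approximation of disjunctions on symmetric distributions [10].

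## 2. The interpolation algorithms

Although the coefficients in (1.1) can be negative, on $\mathcal C_m$ they are small.

**LEMMA 2.1.** *If $z\in\mathcal C_m$, then $\sum_{T\cap S\ne\emptyset}|\hat z(T)|\le3^mz(S)$ for every $S$.*

PROOF. By the triangle inequality we may assume $z=\rho\circ\phi$. Let $X=\bigcup_{j\in S}\phi(j)$. Möbius inversion gives

$$\hat\rho(W)=\sum_{V\subseteq W}(-1)^{|W\setminus V|}\,[\rho(E)-\rho(E\setminus V)].$$

Suppose $w\in W\cap X$. Pairing $V$ with $V\cup\{w\}$ writes $\hat\rho(W)$ as a signed sum of $2^{|W|-1}$ marginal values of $w$. Each is at most $\rho(\{w\})\le z(S)$. Now sum over the sets $W$ meeting $X$. ∎

Let $C_d$ be the Chebyshev polynomial of degree $d\ge1$. For $L\ge2$ put

$$P_{d,L}(x)=1-C_d\!\left(\frac{L+1-2x}{L-1}\right)\Big/\,C_d\!\left(\frac{L+1}{L-1}\right).$$

The denominator is at least $\frac12e^{2d/\sqrt L}$, and $|C_d(y)|\le(2|y|)^d$ for $|y|\ge1$. Hence $P_{d,L}(0)=0$ and

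$$|1-P_{d,L}(x)|\le2e^{-2d/\sqrt L}\cdot\begin{cases}1,&1\le x\le L,\\(8x/L)^d,&x>L.\end{cases}\tag{2.1}$$

For nonempty $A$ and any $R$, inclusion–exclusion gives

$$\sum_{T\supseteq A,\ T\cap R=\emptyset}\hat z(T)=\sum_{V\subseteq A}(-1)^{|V|+1}z(V\cup R).\tag{2.2}$$

Write $P_{d,L}(x)=\sum_{a=1}^dp_a\binom xa$. It follows that

$$\tilde z(S,R)=\sum_{T\cap R=\emptyset}\hat z(T)\,P_{d,L}(|T\cap S|)\tag{2.3}$$

is a known linear combination of the values $z(V\cup R)$ with $V\subseteq S$ and $|V|\le d$.

The algorithm $I(q)$ takes $d=q$ and $L=K$, and has two steps.

*Evaluation.* Obtain the values of all nonempty sets of at most $q$ elements.

*Selection.* Output a set $S$ with $|S|\le K$ that maximizes $\tilde z(S,\emptyset)$.

**THEOREM 2.1.** *For every integer $q\ge1$, $I(q)$ uses at most $n^q$ values and has performance at least $1-4\cdot3^me^{-2q/\sqrt K}$ on $\mathcal C_m$.*

PROOF. Put $\kappa=2\cdot3^me^{-2q/\sqrt K}$. By (2.1) and Lemma 2.1, $|\tilde z(S,\emptyset)-z(S)|\le\kappa z(S)$ whenever $|S|\le K$. The performance is thus at least $(1-\kappa)/(1+\kappa)\ge1-2\kappa$. ∎

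When $K$ is large, a few random elements take care of the large sets $T$.

**THEOREM 2.2.** *For fixed $m$ and $\alpha<1$, $\;Q_{\mathcal C_m}(n,K,\alpha)\le n^{O(\min\{\sqrt K,\sqrt{n/K}\})}$.*

PROOF. In view of Theorem 2.1 it remains to obtain the exponent $O(\sqrt{n/K})$. Let $\epsilon=(1-\alpha)/10$. We may assume $K\ge6/\epsilon^2$, since otherwise we enumerate. Put

$$\delta=3^{-m}\epsilon,\quad p=\frac{\epsilon K}{2n},\quad L=\Big\lceil\frac1p\ln\frac{112}\delta\Big\rceil,\quad d=\Big\lceil\sqrt L\ln\frac2\delta\Big\rceil,\quad k=\Big\lceil\frac{4d}\delta\Big\rceil .$$

Let $R_j$ contain each element independently with probability $1-(1-p)^j$. With $t_T=(1-p)^{|T|}$, it misses $T$ with probability $t_T^j$. We shall estimate

$$Y(S)=\mathbb E[z(S\cup R_1)-z(R_1)]=\sum_T\hat z(T)\,t_T\,u_T(S).$$

Let $\Phi(t)=t\Pr[\mathrm{Bin}(k,t)\ge d]$. This polynomial has degree at most $k+1$ and no constant term, and its absolute coefficients sum to at most $3^k$. On $[0,1]$ it satisfies

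$$|\Phi(t)-t|\le\delta,\qquad\Phi(t)\le\tbinom kdt^d\le(14t/\delta)^d.$$

The first inequality is trivial for $t<\delta$, and follows from Chebyshev's inequality for $t\ge\delta$.

Let $x=|T\cap S|\ge1$. If $x\le L$, then $|1-P_{d,L}(x)|\le\delta$. If $x=vL$ with $v>1$, then $t_T\le(\delta/112)^v$, so

$$\Phi(t_T)\,|1-P_{d,L}(x)|\le\delta\big(v(\delta/112)^{v-1}\big)^d\le\delta .$$

In both cases $|\Phi(t_T)P_{d,L}(x)-t_T|\le2\delta$. By Lemma 2.1, for $|S|\le K$ the quantity

$$\tilde Y(S)=\sum_T\hat z(T)\,\Phi(t_T)\,P_{d,L}(|T\cap S|)$$

is within $2\epsilon Z_K$ of $Y(S)$.

By (2.3), $\tilde Y(S)$ is a combination of the numbers $\mathbb E\,z(V\cup R_j)$ with $|V|\le d$ and $j\le k+1$. Its absolute coefficients sum to $n^{O(d)}$, since $|p_a|\le2^a\max_{x=0,\dots,d}|P_{d,L}(x)|=e^{O(d)}$. All function values lie in $[0,nZ_K]$. Hence $n^{O(d)}$ samples estimate every $\tilde Y(S)$ within $\epsilon Z_K$, with probability at least $1-\epsilon$.

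Choose $S$ with the largest estimate subject to $|S|\le(1-\epsilon)K$. Draw $R_1$, and output $S\cup R_1$ if $|R_1|\le\epsilon K$, and $S$ otherwise. Some allowed set has value at least $(1-2\epsilon)Z_K$. So, when the estimates are good, $\mathbb E\,z(S\cup R_1)\ge(1-8\epsilon)Z_K$.

Finally, $z(S\cup R_1)\le(2+|R_1|/K)Z_K$, and $|R_1|$ has mean $\epsilon K/2$ and variance at most $\epsilon K/2$. By Chebyshev's inequality, discarding an oversized $R_1$ costs at most $(4/(\epsilon K)+2/K)Z_K\le\epsilon Z_K$. The performance is at least $1-10\epsilon$, and $d=O(\sqrt{n/K})$. ∎

## 3. A family of functions that hide their optimum

From now on every class is assumed to contain $\mathcal L$ and to be preserved by nonnegative combinations and by renaming elements. This holds for closed classes and for $\mathcal F$, $\mathcal H$ and $\mathcal M$.

Fix $M\subseteq N$ with $|M|=K$. Write $a=|S\cap M|$, $b=|S\setminus M|$ and $\theta=1-1/K$. We say that $z$ *hides $M$ to depth $r$* if, among sets with $a\le r$, the value $z(S)$ depends only on $|S|$. This is Property 2 of the functions in [16].

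Let $U$ be a uniformly random $y$-subset of $M$. Independently, let $B$ contain each element of $N\setminus M$ with probability $1/K$. Define the location function

$$h_y(S)=\mathbb E\,u_{U\cup B}(S)=1-\theta^b\binom{K-y}{a}\Big/\binom Ka .$$

For a signed measure $\nu$ on $\{0,\dots,K\}$, put $z_\nu=\sum_y\nu(y)h_y$. Let $\pi$ be the binomial law with parameters $K$ and $1/K$, so that $z_\pi(S)=1-\theta^{|S|}$. When $\nu$ has total mass 1, the following hold.

PROPERTY 1. $z_\nu(S)=1-\theta^b\psi(a)$, where $\psi(0)=1$ and $\psi(K)=\nu(0)$.

PROPERTY 2. If $\nu-\pi$ annihilates the polynomials of degree at most $r$, then $\psi(a)=\theta^a$ for $a\le r$. This is because $\binom{K-y}a$ has degree $a$ in $y$. In this case $z_\nu$ hides $M$ to depth $r$.

PROPERTY 3. If $z_\nu\in\mathcal Z$ and $\nu(0)\ge0$, then $\psi$ is nonincreasing and $0\le\psi\le1$.

We want $\nu(0)$ well below $\pi(0)=\theta^K$. This will require negative masses, and the next lemma says at what price a class can supply them.

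Say that $\mathcal C$ has *type* $(m,\beta)$ if the following holds for all $N$, $M$ and $1\le y\le K$. There is a nonnegative measure $\lambda_y$ on $\{1,\dots,m-1\}$ such that

$$z_{\lambda_y}-h_y\in\mathcal C,\qquad\|\lambda_y\|\le3y^\beta .$$

Here $\|\cdot\|$ is total mass. For $y<m$ the point mass $\lambda_y=\mathbf 1_y$ always works.

**LEMMA 3.1.** *Every closed class other than $\mathcal L$ has some type. The classes $\mathcal F$ and $\mathcal H$ have type $(3,11/4)$.*

PROOF. Choose $\rho\in\mathcal C\setminus\mathcal L$ on a smallest possible set $E$, and let $m=|E|$. Contracting an element removes from (1.1) exactly the terms containing it. By minimality, $\hat\rho(W)\ge0$ for all $W\ne E$. So $\hat\rho(E)<0$, and we scale to $\hat\rho(E)=-1$. Put $D=\sum_{W\ne E}\hat\rho(W)$. Then $D\ge1$, since $\rho(E)\ge0$.

Let $y\ge m$. Split $U$ at random into parts $U_w$, $w\in E$, of fixed sizes that are as equal as possible. Set $\phi(j)=\{w\}$ on $U_w$, $\phi(j)=E$ on $B$, and $\phi(j)=\emptyset$ elsewhere. Averaging $\rho\circ\phi$ shows that

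$$\sum_{W\ne E}\hat\rho(W)\,h_{y_W}-h_y\in\mathcal C,\qquad y_W=\sum_{w\in W}|U_w|\le\Big(1-\frac1{2m}\Big)y .$$

Define recursively $\lambda_y=\sum_{W\ne E}\hat\rho(W)\lambda_{y_W}$. By induction $z_{\lambda_y}-h_y\in\mathcal C$. Also by induction $\|\lambda_y\|\le y^\beta$ with $\beta=2m\ln D$, because $D(1-1/(2m))^\beta\le1$.

For $\mathcal F$, use the same recursion with $\tau=u_{12}+u_{13}+u_{23}-u_{123}$. Here $2\le y_W$ and $y_W-2\le\frac23(y-2)$. Since $(2/3)^{11/4}<1/3$ and $\|\lambda_2\|=1$, induction gives $\|\lambda_y\|\le3(y-2)^{11/4}$ for $y\ge3$.

For $\mathcal H$, consider a client with half suppliers $U$ and full suppliers $B$, where $y\ge3$. Twice its function equals

$$\sum_{j\in U}u_{(U\setminus\{j\})\cup B}-(y-2)\,u_{U\cup B}.$$

So $yh_{y-1}-(y-2)h_y\in\mathcal H$, and by induction we may take $\lambda_y=\binom y2\mathbf 1_2$. ∎

**THEOREM 3.1.** (a) *Suppose $\mathcal C$ has a type. There are constants $\gamma,t>0$ with the following property. For all $n\ge K\ge4t$ there is a signed measure $\nu$ such that $z_\nu\in\mathcal C$, $\;\nu-\pi$ annihilates the polynomials of degree at most $r=\lfloor\sqrt{K/t}\rfloor$, and $0\le\nu(0)\le\theta^K-\gamma$.*

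(b) *Suppose $\mathcal C$ has type $(3,11/4)$, and let $0<\epsilon<1/2$. There is a $t$ for which the same holds with $0\le\nu(0)\le2\epsilon$.*

The measures are constructed in the Appendix. For $\mathcal M$ we can hide more deeply.

**THEOREM 3.2.** *For $1\le r\le K$, the class $\mathcal M$ contains a function $1-\theta^b\psi(a)$ such that $0\le\psi\le1$, $\;\psi(a)=\theta^a$ for $a\le r$, and $1-\psi(K)\ge\theta^{r-1}$.*

PROOF. For each integer $i\ge0$, the function $\rho_i=b+\min\{a,i\}$ is a matroid rank function. So are its truncations. Therefore

$$1-\theta^{\rho_i}=\sum_{j\ge1}(1-\theta)^2\theta^{j-1}\min\{\rho_i,j\}\in\mathcal M .$$

Put $c_i=\theta^{r-1-i}-\theta^{r-i}\ge0$ for $1\le i\le r-1$, and take

$$z=\theta^{r-1}h_1+\sum_ic_i\,(1-\theta^{\rho_i}).$$

The weights sum to 1, and

$$\psi(a)=\theta^{r-1}(1-a/K)+\sum_ic_i\,\theta^{\min\{a,i\}}.$$

For $a\le r-1$ we have $\sum_{i>a}c_i=1-\theta^{r-1-a}$, and so $\psi(a)-\psi(a+1)=\theta^a/K$. Since $\psi(0)=1$, this gives $\psi(a)=\theta^a$ for $a\le r$. Finally $\psi(K)\le\sum_ic_i=1-\theta^{r-1}$. ∎

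## 4. How many function values are needed

One obstacle remains. A large set meets $M$ in more than $r$ elements, so its exact value gives information about $M$. In [16] this is prevented by making the function constant on large sets, a modification that need not stay inside our classes. We instead conceal these values under a small random location function.

**LEMMA 4.1.** *Let $\mathcal S$ be a family of at most $Q+1$ subsets of $N$, including $\emptyset$. Let $f:\mathcal S\to[-\eta,\eta]$ satisfy $f(\emptyset)=0$. Put $\ell=\lceil\log_2n\rceil+1$ and $d=\lceil8\ell\ln(Q+1)\rceil$. Then there are numbers $p_T$, $1\le|T|\le d$, such that*

$$f=\sum_Tp_Tu_T\ \text{ on }\mathcal S,\qquad\sum_T|p_T|\le(Q+1)(2n+1)^d\eta .$$

PROOF. Form a random set $R$ as follows. Choose $i$ uniformly from $\{1,\dots,\ell\}$, and include each element with probability $2^{-i}$. For any nonempty $\Delta$, one value of $i$ has $|\Delta|2^{-i}\in(\frac14,\frac12]$. It follows that $\Pr[|R\cap\Delta|=1]\ge1/(8\ell)$.

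Fix $S\in\mathcal S$. By a union bound there are sets $R_1,\dots,R_d$ such that, for every other $X\in\mathcal S$, some $R_i$ meets the symmetric difference $X\triangle S$ in exactly one element. Then

$$P_S(X)=\prod_{i=1}^d\big(1-|R_i\cap(X\triangle S)|\big)$$

equals 1 at $S$ and 0 on the rest of $\mathcal S$.

In the variables $x_j=\mathbf 1[j\notin X]$, each factor is affine, with absolute coefficients summing to at most $2n+1$. Expand $\sum_Sf(S)P_S$ multilinearly and substitute $\prod_{j\in T}x_j=1-u_T(X)$. The constant term that results is $f(\emptyset)=0$. ∎

Put

$$\Lambda=\frac n{K^2\ln^4n}.$$

**LEMMA 4.2.** *Let $n\ge K^2\ln^5n$ and $1\le r\le K$. Suppose $\mathcal C$ contains $z_M(S)=1-\theta^b\psi(a)$, where $0\le\psi\le1$, $\;\psi(K)<1$, and $\psi(a)=\theta^a$ for $a\le r$. Then every algorithm using at most $\Lambda^r$ values has performance on $\mathcal C$ at most*

$$\frac{1-\theta^K}{1-\psi(K)}+o(1).$$

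*The $o(1)$ term tends to zero as $n\to\infty$, uniformly in $K$, $r$ and $\psi$.*

PROOF. We may assume $1-\psi(K)>1-\theta^K\ge\frac12$, since otherwise the claim is trivial. Let $Q=\lfloor\Lambda^r\rfloor$ and take $d$ from Lemma 4.1, so that $d=O(r\ln^2n)$. Put $\mu=1/(2n^{d+1})$ and $s=\mu/n$.

Choose $M$ uniformly at random. For $1\le|T|\le d$, choose independent normal variables $\xi_T$ with mean 0 and variance $s^2$. Set

$$w=\sum_T(\mu+\xi_T)u_T .$$

With probability at least $1-2^{n+1}e^{-n^2/2}$, all $|\xi_T|\le\mu$. On that event $w\in\mathcal L$ and $0\le w\le1/n$, so $z_M+w\in\mathcal C$. We let the algorithm act arbitrarily on answers that are inconsistent with $\mathcal C$, still asking at most $Q$ questions.

Let $g(S)=1-\theta^{|S|}$ and $b_0=\frac13Kr\ln^4n$. Define $f(S)=z_M(S)-g(S)$ if $|S|>b_0$, and $f(S)=0$ otherwise. Then $|f|\le\eta=e^{1-b_0/K}$. We compare three oracles:

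$$O_0=g+w,\qquad O_1=g+f+w,\qquad O_2=z_M+w .$$

Call $S$ *revealing* if $|S|\le b_0$ and $|S\cap M|>r$.

*The oracle $O_0$.* The run is independent of $M$. A fixed set is revealing with probability at most

$$\binom K{r+1}(b_0/n)^{r+1}\le\Lambda^{-(r+1)}.$$

So the probability that some question or the output is revealing is at most $2/\Lambda\le2/\ln n$.

*The oracle $O_1$.* Fix $M$ and the random choices of the algorithm. Subtract the known term $g+\mu\sum_Tu_T$ from every answer. Let $S_1,S_2,\dots$ be the questions, and let $v_i=(u_T(S_i))_T$. Write

$$v_i=v_i'+\sum_{j<i}\kappa_jv_j,$$

where $v_i'$ is orthogonal to the earlier vectors.

Given the earlier answers, the $i$th answer is normal with variance $s^2\|v_i'\|_2^2$ under both $O_0$ and $O_1$. The two conditional means differ by

$$f(S_i)-\sum_{j<i}\kappa_jf(S_j).$$

For any complete transcript, let $p$ be the vector given by Lemma 4.1 for its questions together with $\emptyset$. The difference above equals $\langle v_i',p\rangle$. In particular, it is zero when $v_i'=0$. By Bessel's inequality, the conditional Kullback–Leibler divergences along that transcript sum to

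$$\sum_{v_i'\ne0}\frac{\langle v_i',p\rangle^2}{2s^2\|v_i'\|_2^2}\le\frac{\|p\|_2^2}{2s^2}\le\exp\!\Big(O(r\ln^3n)-\tfrac23r\ln^4n\Big)=o(1).$$

By the chain rule and Pinsker's inequality, the transcripts under $O_0$ and $O_1$ are within $o(1)$ in total variation. Thus a revealing set occurs under $O_1$ with probability $o(1)$.

*The oracle $O_2$.* It agrees with $O_1$ on every set that is not revealing. So here too a revealing set occurs with probability $o(1)$. If none occurs, then, since $K\le b_0$, the output has value at most $1-\theta^K+1/n$. The set $M$ has value at least $1-\psi(K)$.

Averaging over $M$, and over the vectors $\xi$ with all $|\xi_T|\le\mu$, yields a function in $\mathcal C$ on which the stated bound holds. ∎

We can now state the main results.

**THEOREM 4.1.** *In each of the following cases there are $c,K_0>0$ such that*

$$Q_{\mathcal C}(n,K,\alpha)\ge\Big(\frac n{K^2\ln^4n}\Big)^{c\sqrt K}\qquad\text{for }K\ge K_0,\ n\ge K^2\ln^5n .$$

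(a) *$\mathcal C$ is a closed class other than $\mathcal L$, and $\alpha$ is any constant in $(\alpha_{\mathcal C},1)$, where $\alpha_{\mathcal C}<1$ depends only on $\mathcal C$.*

(b) *$\mathcal C$ contains $\mathcal F$ or $\mathcal H$, and $\alpha$ is any constant in $(1-1/e,\,1)$.*

PROOF. By Lemma 3.1, Theorem 3.1 and Properties 1–3, Lemma 4.2 applies with $r=\lfloor\sqrt{K/t}\rfloor$. In case (a) it bounds the performance by $1/(1+\gamma)+o(1)$. In case (b) it bounds it by $(1-\theta^K)/(1-2\epsilon)+o(1)$, where $\epsilon>0$ is arbitrary. ∎

**THEOREM 4.2.** *Let $\mathcal C$ and $\alpha$ be as in Theorem 4.1, and suppose also that $\mathcal C\subseteq\mathcal C_m$ for some $m$. This includes $\mathcal C=\mathcal F$ with any $\alpha\in(1-1/e,1)$. For large $K$ and $n\ge K^3$,*

$$Q_{\mathcal C}(n,K,\alpha)=n^{\Theta(\sqrt K)}.$$

*When $K$ is unrestricted, for large $n$,*

$$\Omega\big(n^{1/4}(\ln n)^{-5/4}\big)\le\max_K\ln Q_{\mathcal C}(n,K,\alpha)\le O(n^{1/4}\ln n).$$

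PROOF. The upper bounds are Theorem 2.2. For the first lower bound, note that $\Lambda\ge n^{1/4}$ when $n\ge K^3$ is large. For the second, take $K=\lfloor(n/\ln^5n)^{1/2}\rfloor$ in Theorem 4.1. ∎

**THEOREM 4.3.** *Fix $0<\epsilon<1/4$. For large $K$ and $n\ge K^2\ln^5n$,*

$$Q_{\mathcal M}(n,K,1-1/e+\epsilon)\ge\Lambda^{\lfloor\epsilon K/2\rfloor}.$$

PROOF. Apply Theorem 3.2 and Lemma 4.2 with $r=\lfloor\epsilon K/2\rfloor$. The resulting bound on performance tends to $(1-1/e)e^{\epsilon/2}$, which is less than $1-1/e+\epsilon$. ∎

For $n\ge K^3$, this matches the exponent of partial enumeration followed by greedy, up to a constant factor.

## 5. The uncapacitated location problem

The exclusion of $\mathcal L$ from Theorem 3.1 is necessary. In a location function, a deeply hidden set is scarcely better than any other set of its size.

**THEOREM 5.1.** *There is an absolute constant $r_0$ with the following property. Let $r_0\le r\le K$ and $n\ge3K$. Let $z\in\mathcal L$ satisfy $z(S)=g(|S|)$ whenever $|S\cap M|\le r$. Then*

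$$z(M)\le(1+3r^{-1/4})\,g(K).$$

PROOF. Put $p=\lceil Kr^{-1/4}\rceil$, $d=\lfloor r^{3/4}/2\rfloor$ and $\kappa=2K/p$. Then $d\le\min\{r,p/2\}$ and $\kappa\le2r^{1/4}$. Choose disjoint sets $M',R\subseteq N\setminus M$ of sizes $K$ and $p$.

Let $1\le a\le d$, and let $A$ be an $a$-subset of $M$ or of $M'$. By (2.2), the total coefficient of the sets $T$ that contain $A$ and miss $R$ is a number $D_a(p)$ determined by $g$. Hence the moments

$$m_a=\sum_{T\cap R=\emptyset}\hat z(T)\binom{|T\cap X|}a=\binom KaD_a(p)$$

are the same for $X=M$ and $X=M'$.

Since $\hat z\ge0$, we have $D_a(p)\le D_a(p-a)$. For each $a$-subset $A$ of $R$, the sets with $T\cap R=A$ have total coefficient $D_a(p-a)$. These families are disjoint and their members meet $R$. So $\binom paD_a(p)\le g(p)\le g(K)$, and therefore

$$m_a\le g(K)\binom Ka\Big/\binom pa\le\kappa^ag(K).$$

Take $L=16d\kappa$ and $\delta=2e^{-\frac12\sqrt{d/\kappa}}$. For an integer $x>L$ we have $x^d\le(2d)^d\binom xd$. Thus (2.1) gives, for every integer $x\ge1$,

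$$|1-P_{d,L}(x)|\le\delta\Big(x+\kappa^{-d}\binom xd\Big).$$

Consequently, for $X=M$ and $X=M'$,

$$|z(X\cup R)-z(R)-\tilde z(X,R)|\le\delta(\kappa+1)g(K).$$

The moments agree, so $\tilde z(M,R)=\tilde z(M',R)$. Since $g$ is concave on $\{0,\dots,2K\}$,

$$z(M)\le z(M\cup R)\le g(K+p)+2\delta(\kappa+1)g(K)\le\Big(1+\frac pK+2\delta(\kappa+1)\Big)g(K).$$

Here $p/K\le2r^{-1/4}$. Also $d/\kappa=\Omega(\sqrt r)$, so the last term in parentheses is at most $r^{-1/4}$ for large $r$. ∎

Theorems 3.1 and 5.1 together give a characterization.

**COROLLARY 5.1.** *Let $\mathcal C$ be closed. The following are equivalent.*

(i) *There is a $\gamma>0$ such that, for arbitrarily large $r$, some nonzero $z\in\mathcal C$ with $n\ge3K\ge3r$ hides a $K$-set $M$ to depth $r$ and has $z(M)\ge(1+\gamma)z(M')$ for the $K$-sets $M'$ disjoint from $M$.*

(ii) *$\mathcal C\ne\mathcal L$.*

## 6. Discussion

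We have measured function values in terms of $n$ and $K$, as in [16]. The algorithms of §2 search over all feasible sets in their selection step. Feige's theorem [8] rules out making them run in polynomial time on explicit instances, unless NP has efficient randomized algorithms. The hard functions may involve exponentially many clients or blocks.

The results fall short of the question of Nemhauser and Wolsey in one important case, the location problem of [5] itself. Theorem 2.2 shows that $\exp(O(n^{1/4}\ln n))$ values give any fixed performance below 1 on that problem, for every $K$. We have not proved that polynomially many values can beat $1-1/e$ there, nor that they cannot. Theorem 5.1 shows that a lower bound would need a different way of hiding the optimum. The case of $\mathcal H$ shows how little must be added to the problem for the barrier to appear.

Two smaller questions remain. One is the best polynomial performance on a closed class that does not contain $\mathcal F$. The other is which exponents between $\sqrt K$ and $K$ occur for closed classes that lie in no $\mathcal C_m$.

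## Appendix

We prove Theorem 3.1, starting with three observations.

First, let $\mathcal C$ have type $(m,\beta)$, and write $\nu=\nu^+-\nu^-$. Then $z_\nu\in\mathcal C$ provided that

$$\nu(0)\ge0\quad\text{and}\quad\nu(x)\ge\sum_y3y^\beta\nu^-(y)\quad\text{for }1\le x<m.\tag{A.1}$$

Indeed,

$$\nu=\Big[\nu^+-\sum_y\nu^-(y)\lambda_y\Big]+\sum_y\nu^-(y)(\lambda_y-\mathbf 1_y),$$

and the measure in brackets is nonnegative.

Second, for a finite set $Y$ of nonnegative integers containing 0, define a measure on $Y$ by

$$\sigma(0)=1,\qquad\sigma(y)=-\prod_{x\in Y\setminus\{0,y\}}\frac x{x-y}\quad(y\ne0).\tag{A.2}$$

By Lagrange interpolation, $\sigma$ annihilates the polynomials of degree at most $|Y|-2$.

Third, for $1\le i\le r$,

$$\prod_{1\le j\le r,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le2.\tag{A.3}$$

Throughout, $r=\lfloor\sqrt{K/t}\rfloor\ge2$, so all points used lie in $\{0,\dots,K\}$.

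PROOF OF (a). Choose an integer $k\ge\max\{m,\beta+1,2\}$ and put $t=4k$. Let $\sigma$ be the measure (A.2) on

$$Y=\{0,1,\dots,k\}\cup\{ti^2:1\le i\le r\}.$$

It annihilates the polynomials of degree at most $r$. For $1\le y\le k$,

$$|\sigma(y)|=\binom ky\prod_{i=1}^r\Big(1-\frac y{ti^2}\Big)^{-1}\le2^{k+1}.$$

For $y=ti^2$, (A.3) gives $|\sigma(y)|\le2\,k!\,(2/y)^k$. Since $k\ge\beta+1$,

$$\sum_{y>k}3y^\beta|\sigma(y)|\le3\cdot2^{k+1}k!\sum_i\frac1{ti^2}\le2^{k+1}k!.$$

For $0\le y\le k$ we have $\pi(y)\ge1/(4k^k)$. Put

$$\gamma=\frac1{4k^k\,2^{k+2}\,k!},\qquad\nu=\pi-\gamma\sigma .$$

Then $\nu(y)\ge\gamma2^{k+1}k!$ for $0\le y\le k$, and $\nu^-(y)\le\gamma|\sigma(y)|$ for $y>k$. So (A.1) holds, and $\nu(0)=\theta^K-\gamma$. ∎

PROOF OF (b). Put $k=\lceil1/\epsilon\rceil$ and $s=\lceil6k/\epsilon\rceil$. Choose an integer $t\ge2s$ with $576\,ks\,t^{-1/4}\le\epsilon/12$. For $2\le j\le k$, let $\sigma_j$ be the measure (A.2) on

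$$Y_j=\{0,1,j,s,2t\}\cup\{ti^2:1\le i\le r\}.$$

Define

$$\nu=\pi-(1-\epsilon)\sum_{j=2}^k(j-1)\pi(j)\,\sigma_j .$$

Then $\nu-\pi$ annihilates the polynomials of degree at most $r$. We check the masses in increasing order of position.

*The point 0.* Since $\pi$ has mean 1, $\sum_{j\ge2}(j-1)\pi(j)=\pi(0)\le1$. Also $\pi(j)\le1/j!$. Hence

$$0\le\nu(0)=\epsilon\pi(0)+(1-\epsilon)\sum_{j>k}(j-1)\pi(j)\le\epsilon+\frac1{k!}\le2\epsilon .$$

*The points 1 and $s$.* By (A.2), $\sigma_j(1)<0$ and $\sigma_j(s)<0$. So $\nu(s)\ge0$ and $\nu(1)\ge\pi(1)\ge1/e$.

*The points $2,\dots,k$.* We have

$$(j-1)\sigma_j(j)=\prod_{x\in Y_j,\ x\ge s}(1-j/x)^{-1}\le(1-3k/s)^{-1}\le(1-\epsilon/2)^{-1}.$$

Therefore $\nu(j)\ge\epsilon\pi(j)/2$. Since $\pi(2)\ge1/6$, this gives $\nu(2)\ge\epsilon/12$.

*The points $y\ge t$.* In (A.2), the factors from $x=1,j,s$ have product at most $8ks/y^3$ in absolute value. If $y=ti^2$, then by (A.3) the remaining factors contribute at most $4/|i^2-2|\le8/i^2$. If $y=2t$, they contribute $\prod_{i\le r}i^2/|i^2-2|\le10$. These bounds sum to less than 24.

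At every other point $\nu=\pi\ge0$. Thus

$$\sum_y3y^{11/4}\nu^-(y)\le3\cdot8ks\cdot24\,t^{-1/4}\le\epsilon/12\le\min\{\nu(1),\nu(2)\},$$

and (A.1) holds. ∎
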